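# An optimal lower confidence sequence for the changing mean of heavy-tailed observations whose mean bound is tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mineiro (2022) constructs a lower confidence sequence (CS) for the running mean of non-negative observations with conditional mean at most one, and applies it to contextual bandits with unbounded importance weights. His supermartingale remains valid if the bound on the mean is dropped. We determine exactly what can be gained asymptotically by using the bound.

On i.i.d. data with mean one and tail index $q\in(1,2]$, where $q=2$ denotes finite variance, the iterated logarithm in the optimal slack is divided by $q$. When the mean is below one, nothing is gained. For importance weights the bound is always tight. With finite variance, the optimal slack for the running policy value is $\sigma\sqrt{(2-\varrho^2)\log\log t/t}$, where $\sigma^2$ is the variance of the weighted reward and $\varrho\ge0$ is its correlation with the weight. Thus exactly half of the variance reduction of a control variate can be certified. We also give the exact constant for Pareto-type weights. A single CS, valid under arbitrary drift, attains all of these constants, and no such CS beats them, even one designed for the true distribution.

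## 1 Introduction

Experiments in changing environments call for bounds that hold at all times and track the running average of the conditional means. For non-negative observations, Howard et al. [9] and Mineiro [12] give such lower bounds without knowledge of any higher moment. With variance $\sigma^2$, the best slack of these methods is $\sigma\sqrt{2\log\log t/t}$, which matches the law of the iterated logarithm (LIL).

Mineiro also assumes that the conditional mean is at most one. In his application to off-policy evaluation, the observation is $W_tR_t$, with reward $R_t\in[0,1]$ and an importance weight $W_t$ of conditional mean one. It is natural to reduce the variance by subtracting $c(W_t-1)$. But for $c>0$ and unbounded weights, the result is unbounded below and the supermartingale is lost.

This work shows that a definite fraction of the benefit can be recovered. We truncate the weight and place very small bets on it. If the conditional mean of the truncated weight stays close to one, the control variate is safe. If it falls short, the small bets lose wealth in expectation, and that expected loss can be spent as additional error probability. The statistician never learns which case has occurred, but benefits in both.

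### 1.1 Contributions

Section 3 constructs a lower CS with non-asymptotic coverage (Theorem 1) and computes its slack for finite-variance and Pareto-type data (Theorem 2). It then proves a matching lower bound at each such distribution (Theorem 3). The lower bound also applies to the mixtures of [9, 12], with any prior and any predictor, and identifies when they are all suboptimal. Section 4 evaluates the constants in examples.

## 2 Related Work

The closest work is [12], whose supermartingale is our building block. Its mixtures have slack of order $(\log t/t)^{1-1/q}$, and no optimality theorem is given. For bounded observations with a changing mean, [9] attains the constant $\sqrt2\,\sigma$, which Chugg and Ramdas [3] take as the optimal limiting width. Ramdas and Martinez-Taboada [13] attain it for a fixed unbounded mean. They note that it is optimal among intervals centered at the sample mean. Our bound is not of that form.

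Karampatziakis et al. [11] bet on $W_t-1$ as a control variate, for a fixed policy value and a known maximum weight. Waudby-Smith et al. [17] allow unbounded weights and a changing value. Their doubly robust estimates use the policies themselves. Here, as in [12], only the realized weight and reward are observed.

Iterated-logarithm lower bounds for a fixed parameter are due to Farrell [5], Duchi and Haque [4], and Agrawal et al. [1]. Wang and Ramdas [16] give one for intervals that contain the sample mean. Van Parys and Zwart [15] obtain sharp fixed-sample constants for moment classes. These results do not determine the constant for a running mean under a tight constraint.

Several ideas are borrowed:

- Recovering the Doob compensator of a supermartingale appears in the admissibility theory of Ramdas et al. [14].
- Earning error probability over time is reminiscent of alpha-investing [6], although our earnings are unobserved.
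- Our adversary uses the splitting of Aumann and Maschler [2] and the tilt of Honda and Takemura [8].
- With finite variance, it can hide about $\sqrt K$ one-sided perturbations among $K$ opportunities, as in sparse mixture detection [10].

## 3 Derivations

Let $Z_t=(W_t,R_t)\in[0,\infty)\times[0,1]$ be adapted, with $\mathbb E_{t-1}W_t\le1$. Put
$$X_t=W_tR_t,\qquad \mu_t=\mathbb E_{t-1}X_t,\qquad \bar\mu_t=\frac1t\sum_{s\le t}\mu_s .$$
This contains both settings of [12]. The *scalar model* has $R_t\equiv1$, and the *off-policy model* has $\mathbb E_{t-1}W_t=1$.

Fix $\alpha\in(0,1)$. A *lower CS* for a model is a sequence of measurable functions $L_t=L_t(Z_1,\dots,Z_t)$ with $\Pr(\exists t:L_t>\bar\mu_t)\le\alpha$ for every process in the model.

We use the following step from [12]. Suppose $\lambda>0$ and $x$ are predictable and $\lambda(Y_s-x)>-1$. Then the score $S_s=x+\lambda^{-1}\log(1+\lambda(Y_s-x))$ satisfies
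$$\mathbb E_{s-1}\exp\big(\lambda(S_s-\mathbb E_{s-1}Y_s)\big)=e^{y}(1-y)\le1,\qquad y=\lambda(x-\mathbb E_{s-1}Y_s).\tag{1}$$
By Ville's inequality and a union bound, the baseline
$$B_n=\sup_{i\ge1}\,2^i\Big(\sum_{s\le n}\log(1+2^{-i}X_s)-\log\frac{4i^2}{\alpha}\Big)$$
satisfies $B_n\le\sum_{s\le n}\mu_s$ for all $n$, with probability at least $1-\alpha/2$. We use it only on an initial fraction of the data.

**Definition 1 (Dividend CS).** Consider all tuples $(c_1,c_2,x,\kappa,m)$ of rationals with $c_2\le0$, $x\in[0,1]$, $\kappa\in(\frac12,1)$ and $m$ a positive integer. Assign each tuple a level $\delta>0$, with the levels summing to $\alpha/2$.

Fix a tuple. For $k\ge1$ and $2^k<s\le2^{k+1}$, set
$$D_k=\Big(1+\sum_{r\le2^k}W_r^2\Big)^{1/2},\qquad \beta_s=\frac1{2k^\kappa D_k},\qquad b_s=\sqrt{2^k/k},$$
$$V_s=W_s\,1\{W_s(c_1-R_s)\le b_s\},\qquad M_t=\prod_{2<s\le t}\big(1+\beta_s(V_s-1)\big),$$
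$$Y^{(1)}_s=X_s-c_1(V_s-1),\qquad Y^{(2)}_s=X_s-c_2(W_s-1).$$

Window $k$ is $(n,2^mn]$, where $n=2^k$. On this window, consider all bets $\lambda_j=i_j/D_k$ with integers $i_1\ge i_2\ge1$ such that
$$\lambda_1\,(b_{2^mn}+|c_1|+|c_2|+1)\le\tfrac12.\tag{2}$$
Let $S^{(j)}_s$ be the score of $Y^{(j)}_s$ with bet $\lambda_j$ and prediction $x$. For $t$ in the window, put
$$\rho_{k,t}=D_k\min_{n<s\le t}M_{s-1}\beta_s,$$
$$\Lambda_1=\log\frac{8i_1^3(k+2)\log^2(k+2)}{\delta},\qquad \Lambda_2(t)=\log^+\frac{4m\,i_1^3}{\delta\rho_{k,t}},$$
$$C_t=\min_{n\le u\le t}\Big(\sum_{n<s\le u}S^{(1)}_s+\sum_{u<s\le t}S^{(2)}_s\Big)-2|c_1|D_k-\frac{\Lambda_1}{\lambda_1}-\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big)\Lambda_2(t).\tag{3}$$

Finally, $L_t$ is the supremum of $(B_n+C_t)/t$ over all tuples, all windows containing $t$ and all bets, clipped to $[0,1]$. An empty supremum is zero.

**Theorem 1 (Coverage).** *For every adapted process with $\mathbb E_{t-1}W_t\le1$, the dividend CS satisfies $\Pr(\exists t:L_t>\bar\mu_t)\le\alpha$.*

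*Proof.* Fix a tuple. We have $X_s-c_1V_s\ge-b_s$ and $X_s-c_2W_s\ge0$. As $b_s$ is non-decreasing, (2) gives $\lambda_j(Y^{(j)}_s-x)\ge-\frac12$ throughout the window.

Define the *deficit* $d_s=1-\mathbb E_{s-1}V_s\in[0,1]$. Since $\mathbb E_{s-1}M_s=M_{s-1}(1-\beta_sd_s)$ and $M_s>0$, telescoping gives
$$\mathbb E\sum_{s>2}M_{s-1}\beta_sd_s\le1 .$$
The summands are the dividends that name the construction.

Let $\tau_k$ be the first $u$ in window $k$ with $\sum_{n<s\le u}d_s\ge D_k$, or $\infty$ if there is none. It is a stopping time. The dividends in the window up to $\tau_k$ total at least $\rho_{k,\tau_k}$, and each time lies in at most $m$ windows. Hence
$$\mathbb E\sum_k1\{\tau_k<\infty\}\,\rho_{k,\tau_k}\le m.\tag{4}$$

Fix a window and bets. With $u=\tau_k\wedge t$, let
$$N_1=\lambda_1\sum_{n<s\le u}(S^{(1)}_s-\mu_s-c_1d_s),\qquad N_2=\lambda_2\sum_{u<s\le t}(S^{(2)}_s-\mu_s).$$
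The bets and condition (2) are known at time $n$. Also $\mathbb E_{s-1}Y^{(1)}_s=\mu_s+c_1d_s$ and $\mathbb E_{s-1}Y^{(2)}_s\le\mu_s$. By (1), $e^{N_1+N_2}$ is a supermartingale in $t$. So $N_1+N_2$ ever exceeds $\Lambda_1$ with probability at most $e^{-\Lambda_1}$. These probabilities sum to at most $\delta/2$ over $(k,i_1,i_2)$.

Conditionally on the past at $\tau_k$, the probability that $N_2$ ever exceeds $\Lambda_2(\tau_k)$ is at most $\delta\rho_{k,\tau_k}/(4mi_1^3)$. By (4), these events also have total probability at most $\delta/2$.

Outside all these events, $N_2\le\Lambda_2(t)$, because $\Lambda_2$ is non-negative and non-decreasing. Since $\lambda_1\ge\lambda_2$,
$$\frac{N_1}{\lambda_1}+\frac{N_2}{\lambda_2}=\frac{N_1+N_2}{\lambda_1}+\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big)N_2\le\frac{\Lambda_1}{\lambda_1}+\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big)\Lambda_2(t).$$
Moreover $\sum_{n<s\le u}d_s\le D_k+1\le2D_k$. Rearranging gives $C_t\le\sum_{n<s\le t}\mu_s$. A union bound over the tuples and the baseline completes the proof. ∎

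### 3.1 Statistical Considerations

Coverage is required for all processes, while slack is measured on i.i.d. data with law $P$ and $\mu=\mathbb E_PX$. Write $\ell_t=\log\log t$ and $p=q/(q-1)$.

**Definition 2 (Index).** Let $\mathbb E_PW\le1$.

- $P$ has *index $q=2$* if $0<\operatorname{Var}W<\infty$. For $c\in\mathbb R$, put $v(c)=\operatorname{Var}(W(R-c))$.
- $P$ has *index $q\in(1,2)$* if $w^qP(W>w)\to A\in(0,\infty)$ and $R$ is independent of $W$. For $c\le r_0=\operatorname{ess\,inf}R$, put
$$v(c)=\Big(\frac{\pi qA}{\sin(\pi(q-1))}\,\mathbb E(R-c)^q\Big)^{p-1}.$$

In both cases, let
$$v_0=v(0),\qquad v_-=\min_{c\le0}v(c),\qquad v_*=\min_c v(c).$$

Thus $v_0$ uses no control variate, $v_-$ uses those that keep every possible observation bounded below, and $v_*$ uses the best one for $P$.

**Definition 3.** Let $\Gamma>0$ and $\omega_t=(\Gamma\ell_t/t)^{1/p}$.

- A lower CS *attains* $\Gamma$ at $P$ if $P(\mu-L_t\le(1+\epsilon)\omega_t)\to1$ for every $\epsilon>0$.
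- It *does not beat* $\Gamma$ at $P$ if, for every $\epsilon\in(0,1)$, the set
$$\mathcal T=\{t:P(\mu-L_t\le(1-\epsilon)\omega_t)\ge\alpha+\epsilon\}$$
has logarithmic density zero, that is, $\sum_{t\in\mathcal T,\,t\le T}1/t=o(\log T)$.

A CS that does not beat $\Gamma$ attains no smaller constant. The two exceptions in the definition are needed, since a CS may report an arbitrary value with probability $\alpha$, or spend its error probability at a sparse set of times.

**Theorem 2 (Upper bound).** *Let $P$ have index $q$ and $v_->0$.*

*(a) If $\mathbb E_PW=1$, the dividend CS attains*
$$\Gamma(P)=(p-1)\,v_-+v_* .$$

*(b) In every case it attains $p\,v_0$.*

*Proof.* See Appendix A. ∎

**Theorem 3 (Lower bound).** *Let $P$ have index $q$ and $v_->0$.*

*(a) If $\mathbb E_PW=1$, no lower CS for the off-policy model beats $\Gamma(P)$ at $P$. If also $R\equiv1$, the same holds for the scalar model.*

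*(b) Let $\bar w>\mathbb E_PW$. Suppose a lower CS is valid for all processes whose conditional laws are absolutely continuous with respect to $P$ and satisfy $\mathbb E_{t-1}W_t\le\bar w$. Then it does not beat $p\,v_0$ at $P$.*

*Both parts hold even if the CS depends on $P$ and coverage is required only in the natural filtration.*

*Proof.* See Appendix B. ∎

**Scalar Observations.** For $R\equiv1$ we have $v_-=v_0$ and $v_*=0$. The optimal slack is therefore
$$\Big(\frac{p\,v_0}{t}\,\log\log t\Big)^{1/p}\quad\text{if }\mu<1,\qquad\qquad \Big(\frac{p\,v_0}{t}\cdot\frac{\log\log t}{q}\Big)^{1/p}\quad\text{if }\mu=1 .$$
The factor $1/q$ can be read off the construction. Near time $2^k$, the sum fluctuates on the scale $2^{k/q}$. The process $M$ can bet nearly $k^{-1/q}2^{-k/q}$ without tending to zero. A deficit on the scale of the fluctuations thus earns error probability near $k^{-1/q}$, whereas a union bound over scales provides only about $k^{-1}$.

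**Finite Variance.** Let $\mathbb E_PW=1$, $\sigma^2=\operatorname{Var}(WR)$ and $\varrho=\operatorname{Corr}(WR,W)$. Then
$$\Gamma(P)=\begin{cases}2\sigma^2(1-\varrho^2/2),&\varrho\ge0,\\[2pt] 2\sigma^2(1-\varrho^2),&\varrho\le0.\end{cases}$$
The regression estimator [7] has asymptotic variance $\sigma^2(1-\varrho^2)$. For $\varrho>0$, exactly half of its variance reduction is available.

**Comparison with Mixtures.** Inequality (1) does not use the mean bound. So every mixture of the supermartingales of [12], and of the empirical Bernstein supermartingales they dominate, falls under Theorem 3(b). For any prior and any predictor, such a mixture does not beat $p\,v_0$. It is strictly suboptimal whenever $\mathbb E_PW=1$ and $v_*<v_0$.

**Closed Intervals.** In the off-policy model, $U_t$ is an upper CS exactly when $1-U_t$ is a lower CS for the rewards $1-R_t$. Theorems 2 and 3 therefore give the optimal constant for the upper endpoint as well. Splitting $\alpha$ between the endpoints changes neither constant.

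### 3.2 Computational Considerations

The supremum in Definition 1 may be restricted to any subfamily without affecting coverage. For one tuple, window and pair of bets, let $F_t$ be the minimum in (3). It obeys
$$F_n=0,\qquad F_t=\min\Big(F_{t-1}+S^{(2)}_t,\ \sum_{n<s\le t}S^{(1)}_s\Big).$$
Each component therefore needs a constant number of stored values and operations per observation. The deficits and the times $\tau_k$ appear only in the proof.

## 4 Examples

The ratio $\Gamma(P)/(p\,v_0)$ compares two asymptotic sample sizes for a given slack: that of the dividend CS, and the best possible without the mean bound. In each example $\mathbb EW=1$ and $R$ is independent of $W$. The value $\mathbb EW^2=10$ is taken from the first simulation of [12]. All entries are computed from the formulas above.

| Weights | Rewards | $\Gamma(P)/(p\,v_0)$ |
|---|---|---|
| finite variance | $R\equiv1$ | $1/2$ |
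| $\mathbb EW^2=10$ | Bernoulli$(0.9)$ | $9.09/16.38\approx0.55$ |
| $\mathbb EW^2=10$ | Bernoulli$(0.5)$ | $7.25/9.5\approx0.76$ |
| Pareto, index $3/2$ | $R\equiv1$ | $2/3$ |
| Pareto, index $3/2$ | uniform on $\{1/2,1\}$ | $\approx0.69$ |
| Pareto, index $q<2$ | non-degenerate Bernoulli | $1$ |

In the last row, knowing the mean of the weights is worthless to first order. An adversary can hide missing weight among the large zero-reward observations that $P$ already produces.

## 5 Discussion

At the level of the leading constant, the bounded mean of [12] helps only when the bound is tight, and then by an exactly computable amount. The optimal sample size is a weighted average. It gives weight $1/q$ to the sample size with safe control variates, and weight $1-1/q$ to the sample size with the best one.

The gain concerns the coefficient of $\log\log t$, with slack measured in probability. Lower-order terms were not optimized, and we claim no improvement at practical sample sizes. For $q<2$ we assumed a power tail and independent rewards. Irregular tails, and rewards that depend on the largest weights, remain open.

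## A Upper Bound

Throughout, the data are i.i.d. with a law $P$ of index $q$. Let $g(z)=z-\log(1+z)$. For $z\ge-\frac12$,
$$\tfrac14\log^2(1+z)\le g(z)\le z^2.\tag{5}$$
For the left inequality, write $g=e^y-1-y$ with $y=\log(1+z)\ge-\log2$. For the right, note that the derivative of $z^2-g(z)$ has the sign of $z$.

### A.1 Small bets

**Lemma 1.** *There is a constant $C$ with $\mathbb E\,g(\lambda W)\le C\lambda^q$ for all $\lambda>0$.*

*Fix a tuple, with $c_1\le r_0$ if $q<2$. As $s\to\infty$ and $\lambda\to0$, subject to $\lambda(Y^{(j)}_s-x)\ge-\frac12$,*
$$q\lambda^{-q}\,\mathbb E\,g\big(\lambda(Y^{(j)}_s-x)\big)\to v(c_j)^{q-1}+1_{q=2}\,\big(\mu+c_j(1-\mathbb EW)-x\big)^2 .$$

*Proof.* Let $q=2$. The first claim follows from (5). As a function of $(W,R)$, the variable $Y^{(j)}_s$ converges pointwise to $W(R-c_j)+c_j$ and is bounded by a multiple of $1+W$. The second claim follows from (5) and dominated convergence.

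Let $q<2$. For any random variable $Y$,
$$\lambda^{-q}\,\mathbb E\,g(\lambda Y^+)=\int_0^\infty\frac{z^{1-q}}{1+z}\,(z/\lambda)^qP(Y>z/\lambda)\,dz,$$
and
$$\int_0^\infty\frac{z^{1-q}}{1+z}\,dz=\frac{\pi}{\sin(\pi(q-1))}.\tag{6}$$
Since $w^qP(W>w)$ is bounded, the first claim follows.

For the second, $c_1\le r_0$ gives $V_s=W_s$ almost surely. So $Y=Y^{(j)}_s-x$ is $W(R-c_j)\ge0$ plus a constant. By independence and dominated convergence, $y^qP(Y>y)\to A\,\mathbb E(R-c_j)^q$. Apply dominated convergence to the integral above. The negative part of $Y$ contributes only $O(\lambda^2)=o(\lambda^q)$. ∎

### A.2 The process $M$ stays away from zero

**Lemma 2.** *The sequences $2^{-k/q}D_k$ and $2^{k/q}/D_k$ are bounded in probability.*

*Suppose also that $\mathbb EW=1$, that $\kappa>1/q$, and that $c_1\le r_0$ if $q<2$. Then $\inf_tM_t>0$ almost surely.*

*Proof.* For $q=2$, the strong law gives $2^{-k}D_k^2\to\mathbb EW^2$.

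For $q<2$, we have $P(W>y)=O(y^{-q})$ and $\mathbb E[W^2;W\le y]=O(y^{2-q})$. Truncation at a large multiple of $2^{k/q}$ and Markov's inequality then bound $2^{-k/q}D_k$ in probability. In the other direction,
$$P(D_k\le y)\le\exp\big(-2^kP(W>y)\big).$$
This bounds $2^{k/q}/D_k$ in probability. By Borel–Cantelli, it also gives $D_k^q\ge2^k/\log^2k$ eventually, almost surely.

In both cases, $\kappa q>1$ implies that almost surely
$$\sum_s\beta_s^q=\sum_k\frac{2^k}{(2k^\kappa D_k)^{q}}<\infty .$$

Next we show that $\sum_s\beta_sd_s<\infty$. For $q<2$, every $d_s$ is zero. For $q=2$, put $y_k=\sqrt{2^k/k}$. For $s\in(2^k,2^{k+1}]$ we have $d_s\le\mathbb E[W;|c_1|W>y_k]$, and the $\beta_s$ over this range sum to $O(y_k)$ almost surely. Since $y_k$ eventually grows geometrically,
$$\sum_ky_k\,\mathbb E[W;|c_1|W>y_k]=\mathbb E\Big[W\sum_{k:\,y_k<|c_1|W}y_k\Big]=O(\mathbb EW^2).$$

Let $\xi_s=\log(1+\beta_s(V_s-1))$ and $e_s=\mathbb E_{s-1}g(\beta_s(V_s-1))$. We have $g(\beta(V-1))\le\beta^2+g(\beta W)$, so Lemma 1 gives $e_s=O(\beta_s^q)$. Moreover
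$$\mathbb E_{s-1}\xi_s=-\beta_sd_s-e_s,\qquad \mathbb E_{s-1}\xi_s^2\le4e_s .$$
Both sequences are almost surely summable. The martingale convergence theorem now shows that $\log M_t=\sum\xi_s$ has a finite limit. ∎

### A.3 Proof of Theorem 2

**(a)** Fix $\kappa\in(1/q,1)$ rational, an integer $m$, and numbers $v_1\le v_2$ with $v_1>v_*$ and $v_2>v_-$. By continuity, we can choose rational $c_1,c_2,x$ so that the limit in Lemma 1 is strictly below $v_j^{q-1}$ for $j=1,2$.

Given a large $t$, choose $k$ with $2^{k+m-1}<t\le2^{k+m}$. Put
$$a=\Big(p\big[(1-\kappa)v_1+\kappa v_2\big]\frac{\ell_t}t\Big)^{1/p},\qquad \lambda_j^\circ=\frac{a^{p-1}}{v_j},\qquad i_j=\lceil\lambda_j^\circ D_k\rceil .$$
By Lemma 2, $i_j$ is of exact order $\ell_t^{1/q}$ in probability. Hence $\lambda_j/\lambda_j^\circ\to1$ in probability and $\log i_1=o_P(\ell_t)$. Since $\lambda_1^\circ b_{2^mn}\to0$, condition (2) holds with probability tending to one. We now bound each term of $B_n+C_t$.

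*Scores.* Condition on the first $n$ observations, which fixes the bets. The scores are then independent over time, and $S=Y-g(\lambda(Y-x))/\lambda$.

We have $\mathbb EY^{(2)}_s=\mu$. We also have $\mathbb EY^{(1)}_s=\mu+c_1d_s\ge\mu$, because $d_s=0$ when $c_1\le0$. Since $(v_j\lambda_j^\circ)^{q-1}=a$, Lemma 1 and (5) show that, with probability tending to one, throughout the window
$$\mathbb E_nS^{(j)}_s\ge\mu-a/q,\qquad \operatorname{Var}_nS^{(j)}_s=O(a^{2-p}).$$
The total variance is $O(ta^{2-p})=O((ta)^2/\ell_t)$. By Kolmogorov's inequality, the minimum in (3) is at least
$$(t-n)\mu-ta/q-o_P(ta).$$

*Penalties.* First, $2|c_1|D_k=O_P(t^{1/q})=o_P(ta)$. Next, $\log k=\ell_t+O(1)$, so $\Lambda_1=(1+o_P(1))\ell_t$. Finally,
$$\rho_{k,t}\ge\frac{D_k\,\inf_sM_s}{2(k+m)^\kappa D_{k+m}},$$
so Lemma 2 gives $\Lambda_2(t)\le(\kappa+o_P(1))\ell_t$. The last two penalties in (3) therefore total at most
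$$(1+o_P(1))\,\frac{(1-\kappa)v_1+\kappa v_2}{a^{p-1}}\,\ell_t=(1+o_P(1))\,\frac{ta}p .$$

*Baseline.* In $B_n$, choose $2^{-i}$ within a factor two of $(\ell_n/n)^{1/q}$. Then $\log(4i^2/\alpha)=O(\ell_n)$. The same mean and variance estimates, now using $g(\lambda X)\le g(\lambda W)$, give
$$n\mu-B_n\le C_P\,n^{1/q}\ell_n^{1/p}$$
with probability tending to one. The constant $C_P$ does not depend on $m$.

Since $1/p+1/q=1$ and $n\le2^{1-m}t$, adding the three bounds gives
$$\mu-L_t\le(1+o_P(1))\,a+C_P\,2^{(1-m)/q}(\ell_t/t)^{1/p}.$$
The sequence $L_t$ does not depend on our choices. Let $m\to\infty$, $\kappa\downarrow1/q$, $v_1\downarrow v_*$ and $v_2\downarrow v_-$. Then $p[(1-\kappa)v_1+\kappa v_2]\to v_*+(p-1)v_-$, as required.

**(b)** Repeat the argument with $c_1=c_2=0$ and $v_1=v_2>v_0$. Both $Y^{(j)}_s$ equal $X_s$, and $\lambda_1=\lambda_2$. The coefficient of $\Lambda_2$ vanishes, so the hypothesis $\mathbb EW=1$ is not used. ∎

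## B Lower Bound

### B.1 Perturbations of one observation

For a law $Q$, write $\Delta(Q)=\mathbb E_PX-\mathbb E_QX$ and $d(Q)=\mathbb E_PW-\mathbb E_QW$.

**Lemma 3.** *Let $P$ have index $q$, let $j\in\{0,-,*\}$ with $v_j>0$, and let $\eta>0$. There are a constant $C\ge1$ and laws $Q^j_a$, defined for small $a>0$, such that $\Delta(Q^j_a)\sim a$ as $a\to0$ and*
$$\frac1C\le\frac{dQ^j_a}{dP}\le C,\qquad \int w\,d|Q^j_a-P|\le Ca,\qquad \mathrm{KL}(P\|Q^j_a)\le(1+\eta)\frac{a^p}{p\,v_j}.$$
*In addition, $d(Q^-_a)\ge0$ and $d(Q^*_a)=0$.*

*Proof.* Let $c=0$ if $j=0$, and otherwise let $c$ be the minimizer defining $v_j$. If $dQ=(1-F)\,dP$ with $\mathbb EF=0$, then $\mathrm{KL}(P\|Q)=\mathbb E\,g(-F)$.

*Case $q=2$.* Let $h^\circ$ be $W(R-c)$ minus its mean. The first-order conditions give $\mathbb E[h^\circ W]=0$ for $j=*$ and $\mathbb E[h^\circ W]\ge0$ for $j=-$. In all three cases $c\,\mathbb E[h^\circ W]=0$, so
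$$\mathbb E[h^\circ X]=\mathbb E[(h^\circ)^2]=v_j .$$

A dense subspace meets a closed affine subspace of finite codimension in a dense subset. So there are bounded $h$, arbitrarily close to $h^\circ$ in $L^2$, with $\mathbb Eh=0$ and $\mathbb E[hW]=\mathbb E[h^\circ W]$. Take
$$dQ^j_a=\Big(1-\frac{a\,h}{\mathbb E[hX]}\Big)dP .$$
Its divergence is asymptotic to $a^2\,\mathbb Eh^2/(2\,\mathbb E[hX]^2)$, which gives the stated bound when $h$ is close enough to $h^\circ$. The other claims are immediate.

*Case $q<2$.* Here $c=0$ for $j\in\{0,-\}$, and $c=r_0$ for $j=*$. Let
$$\nu(dy,dr)=Aq\,y^{-q-1}dy\;P(R\in dr).$$
The tail assumption gives, as $\lambda\to0$,
$$\lambda^{-q}\,\mathbb E\,u(\lambda W,R)\to\int u\,d\nu\tag{7}$$
for every $u$ that vanishes near $y=0$, is piecewise continuous in $y$, and grows at most linearly.

Put $z=y(r-c)$ and $f_0=z/(1+z)$. Then $g(-f_0)=zf_0-g(z)$, so (6) gives
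$$\int zf_0\,d\nu=v_j^{q-1},\qquad \int g(-f_0)\,d\nu=\frac{v_j^{q-1}}p,\qquad J:=\int yf_0\,d\nu<\infty .$$

For a large constant $H$, let $\mathcal S=\{y>H,\ r\le r_0+1/H\}$, which has positive $\nu$-measure. Define
$$f=f_0\,1\{1/H\le y\le H\}-b\,1_{\mathcal S},\qquad F=f(\lambda W,R),\qquad dQ=(1-F+\mathbb EF)\,dP .$$
Then $d(Q)=\operatorname{Cov}(F,W)$, and $\mathbb E|F|=O(\lambda^q)$ for bounded $b$. We choose $b$ as follows.

- For $j\in\{0,-\}$, take $b=0$. By (7), $d(Q)>0$ for small $\lambda$.
- For $j=*$, let $b=b(\lambda)$ solve the linear equation $d(Q)=0$. By (7), $b(\lambda)$ converges to some $b_\infty>0$ with $b_\infty\int_{\mathcal S}y\,d\nu\le J$.

For small $\lambda$, the density of $Q$ is bounded above and away from zero, and $\int w\,d|Q-P|=O(\lambda^{q-1})$. Since $c\,d(Q)=0$, we have $\Delta(Q)=\operatorname{Cov}(F,W(R-c))$. Also $\mathbb E\,g(\mathbb EF-F)=\mathbb E\,g(-F)+O(\lambda^{2q})$. With $b$ set to its limit, (7) therefore yields
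$$\Delta(Q)\sim\lambda^{q-1}\int zf\,d\nu,\qquad \mathrm{KL}(P\|Q)\sim\lambda^q\int g(-f)\,d\nu .$$

When $j=*$, the set $\mathcal S$ changes each of these integrals by at most $J/H$. For the first, this is because $z\le y/H$ on $\mathcal S$. For the second, it is because $g(b)\le b\le by/H$ there. So in all cases, as $H\to\infty$,
$$\frac{\int g(-f)\,d\nu}{\big(\int zf\,d\nu\big)^p}\to\frac{v_j^{(q-1)(1-p)}}p=\frac1{p\,v_j}.$$
Fix $H$ large, and parametrize by $a=\lambda^{q-1}\int zf\,d\nu$. ∎

We need two consequences. First, apply the lemma with $j=0$ to the law of $(W,1)$, and use the resulting function of $W$ as a density with respect to $P$. This gives laws $P_\delta$ with densities in $[1/C,C]$ and
$$d(P_\delta)\sim\delta,\qquad |\Delta(P_\delta)|\le C\delta,\qquad \mathrm{KL}(P\|P_\delta)\le C\delta^p .$$

Second, for any of these laws $Q$,
$$\mathbb E_P\log^2\frac{dQ}{dP}\le2C\,\mathrm{KL}(P\|Q),\tag{8}$$
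because $e^y-1-y\ge y^2/(2C)$ for $y\ge-\log C$.

### B.2 Proof of Theorem 3

We first prove (a). Write $\Gamma=\Gamma(P)$, fix $\epsilon$, and let $\mathcal T$ be the set in Definition 3. Put $\eta=\epsilon/4$, and let one constant $C$ serve for all the laws above. For large $T$, put
$$\ell=\ell_T,\qquad K=\lceil e^{(1-\eta/4)\ell}\rceil .$$

**Claim.** For large $T$, the set $\mathcal T\cap[T,T^2]$ contains no times $t_1<\dots<t_K$ with $t_{i+1}\ge\ell\,t_i$.

Given the claim, a greedy selection covers $\mathcal T\cap[T,T^2]$ by at most $K$ intervals $[t,\ell t)$. The sum of $1/t$ over this set is then at most $K(1+\log\ell)=o(\log T)$. Summing over $T=2^{2^n}$ proves that $\mathcal T$ has logarithmic density zero.

To prove the claim, suppose such times exist. We build a process on which coverage fails. All limits below are as $T\to\infty$, uniformly in $i$.

**Step 1: the process.** Let $t_0=0$, and call $(t_{i-1},t_i]$ block $i$. Put
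$$a_i=\Big(\frac{(1-2\eta)\Gamma\ell}{t_i}\Big)^{1/p},\qquad \delta_i=a_ie^{-\ell/p},\qquad P_i=P_{\delta_i}.$$
Each time $s$ in block $i$ has a target law $Q_s$ and a cap $\gamma_s$:

- *First stage*, the first $\lfloor(t_i-t_{i-1})v_*/\Gamma\rfloor$ times: $Q_s=Q^*_{a_i}$ and $\gamma_s=1/(2C^2)$. This stage is empty if $v_*=0$.
- *Second stage*, the remaining times: $Q_s=Q^-_{a_i}$ and $\gamma_s=e^{-\ell/p}/(2C^2)$.

At the start of each block, a hidden state is set to *active* and a number $\theta$ is reset to $1$. At time $s$:

1. Put $\theta'_s=\min(\theta_{s-1},\gamma_s)$. An active state stays active with probability $\theta'_s/\theta_{s-1}$, decided by an independent uniform variable. An inactive state stays inactive.
2. Draw $Z_s$ from $Q_s$ if the state is active. Otherwise draw it from
$$\bar Q_s=\frac{P_i-\theta'_sQ_s}{1-\theta'_s}.$$
3. Put $\theta_s=\theta'_s\,\frac{dQ_s}{dP_i}(Z_s)$.

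After time $t_K$, draw from $P$.

Since $dQ_s/dP_i\le C^2$, the measure $\bar Q_s$ is a probability law. In the first stage $d(Q_s)=0$. In the second stage,
$$0\le\theta'_s\,d(Q_s)\le\delta_i/2\le d(P_i).$$
Hence $d(Q_s)\ge0$ and $d(\bar Q_s)\ge0$ at every step, so $\mathbb E_{s-1}W_s\le1$. Also $|\mu_s-\mu|\le4Ca_i$ throughout block $i$.

**Step 2: the observations look like $P$.** By induction and Bayes' rule, $\theta'_s$ is the probability that the state is active at time $s$ given $Z_1,\dots,Z_{s-1}$. Likewise $\theta_s$ is that probability given $Z_1,\dots,Z_s$.

Given the past observations alone, $Z_s$ therefore has law $\theta'_sQ_s+(1-\theta'_s)\bar Q_s=P_i$. So the observations are independent. The divergence of the i.i.d. law $P$ from their joint law is at most
$$\sum_iC\,t_i\delta_i^p=O(K\ell e^{-\ell})\to0 .$$
By Pinsker's inequality, the two laws are within $o(1)$ in total variation.

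Say that block $i$ *survives* if the state is still active at $t_i$. The blocks are independent. Given all the observations, they therefore survive independently, with probabilities $\theta_{t_i}$.

**Step 3: the survival probability.** Unrolling the recursion gives
$$\log\theta_{t_i}=\min_{t_{i-1}<r\le t_i}\Big(\log\gamma_r+\sum_{s=r}^{t_i}\log\frac{dQ_s}{dP_i}(Z_s)\Big).$$
We evaluate this function of the observations under i.i.d. $P$. Each summand has mean at least $-\mathrm{KL}(P\|Q_s)$. By Lemma 3, these divergences total at most $(1-\eta)\ell/p$ over the first stage, and at most $(1-\eta)\ell/q+o(1)$ over the second.

By (8), the variances total $O(\ell)$. Kolmogorov's inequality then gives
$$\log\theta_{t_i}\ge\min\Big(-(1-\eta)\ell,\ -\frac\ell p-\frac{(1-\eta)\ell}q\Big)-O_P(\sqrt\ell)=-\Big(1-\frac\eta q\Big)\ell-O_P(\sqrt\ell).$$
Since $q\le2$, we have $\theta_{t_i}\ge e^{-(1-\eta/3)\ell}$ with probability $1-o(1)$.

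**Step 4: coverage fails.** Suppose block $i$ survives. The quantity $t_ja_j$ is proportional to $t_j^{1/q}$, and $t_{j+1}\ge\ell t_j$. Hence
$$\sum_{s\le t_i}(\mu-\mu_s)\ge(1-o(1))(t_i-t_{i-1})a_i-4C\sum_{j<i}t_ja_j=(1-o(1))\,t_ia_i .$$
Now $\ell_{t_i}\sim\ell$ and $(1-2\eta)^{1/p}\ge1-\epsilon/2$. So for large $T$, survival implies $\bar\mu_{t_i}<\mu-(1-\epsilon)\omega_{t_i}$.

Consider the events
$$G_i=\{\mu-L_{t_i}\le(1-\epsilon)\omega_{t_i}\}\cap\{\theta_{t_i}\ge e^{-(1-\eta/3)\ell}\},$$
which depend only on the observations. If $G_i$ occurs and block $i$ survives, then $L_{t_i}>\bar\mu_{t_i}$.

By $t_i\in\mathcal T$ and Steps 2 and 3, each $G_i$ has probability at least $\alpha+3\epsilon/4$ under the constructed process. So with probability at least $\alpha+\epsilon/2$, at least $\epsilon K/4$ of the events occur. By the conditional independence in Step 2, coverage fails with probability at least
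$$\Big(\alpha+\frac\epsilon2\Big)\Big(1-\exp\Big(-\frac\epsilon4\,e^{\eta\ell/12}\Big)\Big).$$
This exceeds $\alpha$ for large $T$.

**Step 5: the process lies in the required model.** By Fubini's theorem, the failure probability exceeds $\alpha$ for some fixed value of the uniform variables. With that value fixed, the hidden state is a function of the past observations. The $\mu_s$ are then conditional means in the natural filtration.

All conditional laws are absolutely continuous with respect to $P$. If $R\equiv1$ under $P$, the process therefore lies in the scalar model.

For the off-policy model, fix a small $\zeta>0$. Up to time $t_K$, replace each conditional law $Q$ by the law that draws from $Q$ with probability $1-\zeta$ and otherwise returns
$$(W,R)=\Big(\frac{1-(1-\zeta)\mathbb E_QW}{\zeta},\ 0\Big).$$
The weight now has conditional mean exactly one, and the conditional mean of $X$ does not increase. The failure probability is at least $(1-\zeta)^{t_K}$ times its previous value, so it still exceeds $\alpha$ when $\zeta$ is small. This proves the claim, and with it (a).

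**Part (b).** Run the same argument with $\Gamma=p\,v_0$ and $P_i=P$. Use a single stage, with $Q_s=Q^0_{a_i}$ and $\gamma_s=1/(2C^2)$.

Every conditional mean of $W$ is at most $\mathbb E_PW+4Ca_i$, which is below $\bar w$ for large $T$. The observations are exactly i.i.d. $P$. In Step 3 the divergences total at most $(1-\eta)\ell$, so the same lower bound on $\theta_{t_i}$ holds. Step 4 and the passage to the natural filtration are unchanged. ∎
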